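# Hidden common causes in stratified chain regression graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bidirected arcs of a chain graph are commonly read as hidden common causes. We ask whether this reading survives when the arcs carry context-specific labels. We consider strictly positive distributions of categorical variables, labels that refer to earlier chain components, and independent hidden variables with any finite number of states. First, we find all the equality constraints that the hidden variables impose. They are linear in the marginal log-linear parameters, and they can be stronger than the independencies shown by the graph. Second, we prove that there are no inequality constraints exactly when a system of potential responses, built from the graph, is conformal and avoids four minors with at most five vertices. This can be tested in time polynomial in the number of cells, and a positive answer yields a variation independent parameterization. The underlying theorem extends Vorob'ev's theorem on consistent marginals to prescribed independencies. An example shows that, with labels, a hidden variable model without inequality constraints need not be equivalent to a labeled directed acyclic graph on the observed variables.

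*Keywords:* Bell inequalities; categorical variables; context-specific independence; hidden variables; marginal problem; multivariate regression models

## 1. Introduction

Chain regression graphs describe groups of joint responses and their covariates; see Cox and Wermuth [8], Drton [11] and Marchetti and Lupparelli [19]. An arrow stands for an effect, and a bidirected arc for a residual association, usually attributed to an unobserved cause. Nicolussi and Cazzaro [20] allowed arcs of both kinds to vanish in specified contexts. Their stratified chain regression graphical model (SCRGM) brings context-specific independence (Boutilier et al. [5], Pensar et al. [22]) to joint responses.

The SCRGM is defined by independencies, without reference to a process that generates the data. It is then natural to ask which of its distributions arise from structural equations in which each arc has no effect wherever its label removes it. In particular, for which graphs do all of them arise in this way?

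Without labels, the answers are known. Evans [12] found the equality constraints of discrete directed acyclic graph (DAG) models with hidden variables. Following Henson et al. [16], several authors studied when there are also inequality constraints; see Khanna et al. [17] and Sachs et al. [25]. Evans [13] proved that there are none exactly when the model is that of a DAG without hidden variables. Labeled DAGs with hidden variables were used by Tikka et al. [27] to identify causal effects, but we know of no analogue of either theorem of Evans for them.

A second line of work concerns marginal problems. Vorob'ev [28] characterized the families of margins on which consistent distributions always have a common extension. Fine [14] and Abramsky and Brandenburger [1] related such extensions to hidden variables. Budroni et al. [6] used Vorob'ev's theorem to recognize causal structures that given margins cannot falsify, and Zhang et al. [29] study contextuality in networks with independent sources.

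Stratified chain graphs join the two lines. Labels on arrows decide which potential responses are observed together, while labels on bidirected arcs decide which of them may share a cause. Our main result, Theorem 4.1, characterizes the marginal problems of this mixed kind that are always solvable. Together with Theorem 3.1, it gives analogues of both theorems of Evans for stratified chain graphs. His criterion of equivalence to a graph without hidden variables does not carry over (Example 4.1), and a list of forbidden minors takes its place.

Section 2 defines the models. Section 3 introduces the potential responses and gives the equality constraints, and Section 4 treats the inequality constraints. Section 5 applies the results to two graphs of [20], and Section 6 concludes. Auxiliary lemmas are in Appendix A.1, and the remaining proofs in Appendix A.2.

## 2. Stratified chain graphs and hidden variables

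Let $X_\gamma$, $\gamma\in V$, be categorical variables with $d_\gamma\ge2$ categories, and let $\mathcal I$ be their contingency table. A *stratified chain graph* (SCG) $\mathcal G$ has ordered components $T_1,\dots,T_s$. Bidirected arcs lie within components, and arrows go from earlier components to later ones. For a component $T$, let $\mathrm{pre}(T)$ be the union of the earlier components. A *context* of $T$ is a cell $x\in\mathcal I_{\mathrm{pre}(T)}$.

An arc with an arrowhead in $T$ may carry a *label*, which is a set of contexts of $T$. The label of $\delta\to\gamma$ does not involve the coordinate $\delta$. An arc is *absent at* $x$ if it is missing from $\mathcal G$ or $x$ belongs to its label. This covers the equality and inequality labels of [20]. The admissibility conditions of [20, Lemma 2] are not needed here, although our examples satisfy them.

We take the SCRGM to be the multivariate regression Markov property imposed context by context; compare [20, Theorem 4.3].

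**Definition 2.1.** The model $\mathcal M(\mathcal G)$ consists of the strictly positive distributions $P$ such that, for every component $T$, all contexts $x,y$ and all disjoint $A,B\subseteq T$:

- **M1.** $X_A$ and $X_B$ are independent given $x$ if all arcs between $A$ and $B$ are absent at $x$;
- **M2.** $P(X_A\mid x)=P(X_A\mid y)$ if $x,y$ differ only in a coordinate $\delta$ and all arrows from $\delta$ to $A$ are absent at $x$.

Hidden variables will be called *sources*. They form a finite vector $U=(U_1,\dots,U_m)$ of independent variables, each with finitely many values, all of positive probability. A function of $U$ *uses* $U_k$ if changing $U_k$ alone can change its value. Functions of $U$ that are equal almost surely are identical, and so use the same sources.

**Definition 2.2.** The *hidden variable model* $\mathcal H(\mathcal G)$ consists of the strictly positive distributions generated by recursive equations
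$$X_\gamma=f_\gamma(X_{\mathrm{pre}(T)},U),\qquad \gamma\in T,$$
such that:

- **H1.** $f_\gamma(x,\cdot)=f_\gamma(y,\cdot)$ if $x,y$ differ only in $\delta$ and $\delta\to\gamma$ is absent at $x$;
- **H2.** for every cell $i\in\mathcal I$ and $\gamma\ne\delta$, the functions $f_\gamma(i,\cdot)$ and $f_\delta(i,\cdot)$ use no common source if $\gamma\leftrightarrow\delta$ is absent at $i$.

In H2, a cell is read through its restriction to the relevant predecessors. The condition applies in particular to vertices of different components.

A source is allowed to act on different responses in different contexts, as a hidden root of a labeled DAG can. Any constraint satisfied by $\mathcal H(\mathcal G)$ therefore also holds under stricter readings of the bidirected arcs.

## 3. Potential responses and equality constraints

Fix a component $T$ and $\gamma\in T$. Join two contexts when they differ only in a coordinate $\delta$ and $\delta\to\gamma$ is absent at them. Each connected class of contexts, tagged with $\gamma$, is a *row* of the regression of $X_\gamma$. Write $r_\gamma(x)$ for the row that contains $x$, and $r_A(x)=\{r_\gamma(x):\gamma\in A\}$. By H1, a row $r$ carries a single potential response $Y_r=f_\gamma(x,U)$, $x\in r$, with $d_r=d_\gamma$ categories.

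It is convenient to abstract from the graph.

**Definition 3.1.** A *system* consists of a finite set $R$ of rows, a class of subsets of $R$ called *faces*, and a class of two-element faces called *null pairs*. Singletons and subsets of faces are faces. A pair of rows is *seen* if it is a face, and *unseen* otherwise. A seen pair that is not null is *linked*.

Paths and connected sets always refer to the graph of linked pairs.

The system $\mathcal S_T$ of a component has the rows just defined, and its faces are the sets $r_A(x)$. The pair $\{r_\gamma(x),r_\delta(x)\}$ is null whenever $\gamma\leftrightarrow\delta$ is absent at $x$; one such $x$ is enough.

**Definition 3.2.** A *family* on a system assigns a distribution $p_F$ to each face $F$. These distributions agree on intersections, and
$$p_{A\cup B}=p_A\otimes p_B$$
whenever $A\cup B$ is a face, $A\cap B=\varnothing$, and all pairs between $A$ and $B$ are null. A *realization* of the family is a collection $(Y_r)_{r\in R}$ of functions of sources such that $Y_F$ has distribution $p_F$ for every face, and the two rows of a null pair use no common source.

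Let $\mathcal M^*(\mathcal G)$ be the set of strictly positive $P$ such that each $\mathcal S_T$ has a family with $P(X_T\mid x)=p_{r_T(x)}$ for all $x$.

**Lemma 1.** *We have $\mathcal H(\mathcal G)\subseteq\mathcal M^*(\mathcal G)\subseteq\mathcal M(\mathcal G)$. A distribution in $\mathcal M^*(\mathcal G)$ belongs to $\mathcal H(\mathcal G)$ if and only if each of its families has a realization.*

The model $\mathcal M^*(\mathcal G)$ has a simple description in the parameters of [20]. Let $\eta_A(\cdot\mid x)$ be the highest-order log-linear interaction of $P(X_A\mid x)$. The parameters $\eta_B$, $B\subseteq A$, determine the distribution of $X_A$ (Bergsma and Rudas [4]). They vanish on all non-connected sets of a graph exactly when sets with no edge between them are independent (Lupparelli et al. [18]). Hence $\mathcal M^*(\mathcal G)$ is given by the linear constraints
$$
\begin{aligned}
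\eta_A(\cdot\mid x)&=\eta_A(\cdot\mid y) &&\text{if } r_A(x)=r_A(y),\\
\eta_A(\cdot\mid x)&=0 &&\text{if } r_A(x)\text{ is not connected.}
\end{aligned}\tag{1}
$$

For a nonempty $A\subseteq T$, let $n_A^*$ be the number of distinct connected faces $r_A(x)$. Next, join two contexts when M2 equates their distributions of $X_A$ in one step. Let $n_A$ be the number of resulting classes in which $A$ is connected, at every context, by the bidirected arcs present there.

**Theorem 3.1.** *Let $\mathcal G$ be an SCG.*

i. *$\mathcal M^*(\mathcal G)$ is a smooth manifold of dimension $\sum_T\sum_{\varnothing\ne A\subseteq T}n_A^*\prod_{\gamma\in A}(d_\gamma-1)$. It equals $\mathcal M(\mathcal G)$ if and only if $n_A^*=n_A$ for all $A$.*

ii. *$\mathcal H(\mathcal G)$ is closed in $\mathcal M^*(\mathcal G)$. It contains a neighborhood, in $\mathcal M^*(\mathcal G)$, of each member whose joint responses are mutually independent in every context.*

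iii. *Every polynomial in the cell probabilities that vanishes on $\mathcal H(\mathcal G)$ vanishes on $\mathcal M^*(\mathcal G)$.*

Thus (1) is a complete list of the equality constraints of the hidden variable model.

**Example 3.1.** Take binary variables with values $0,1$, the components $1\leftrightarrow2$ and $3\leftrightarrow4$, and all four arrows from the first to the second. Each arrow into $3$ is absent when the other covariate is $0$. Each arrow into $4$ is absent when the other covariate is $1$.

The rows of $3$ are $\{00,01,10\}$ and $\{11\}$, and those of $4$ are $\{00\}$ and $\{01,10,11\}$. No covariate ever loses both of its arrows, so the SCRGM has four free odds ratios between $X_3$ and $X_4$. However, the contexts $01$ and $10$ select the same two rows, and hidden variables force their odds ratios to agree. The dimension drops from 11 to 10. The new constraint compares contexts that differ in both covariates, and it is not an independence statement.

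## 4. Inequality constraints

### 4.1. Systems in which every family has a realization

A *block* is a nonempty connected set of rows that contains no null pair.

**Definition 4.1.** A collection of disjoint blocks defines a *minor*, whose rows are these blocks. A set of blocks is a face if some face of the original system meets all of them. Two blocks form a null pair if some pair between them is null.

Two blocks are therefore linked when some pair between them is linked and none is null. A minor of a minor is a minor. Taking singleton blocks amounts to deleting rows.

The four forbidden patterns are the following.

| | Linked | Null | Unseen | Remaining pair |
|---|---|---|---|---|
| **B1** | $ab,\ bc,\ cd$ | $ac,\ bd$ | | $ad$ arbitrary |
| **B2** | $ab,\ bc,\ cd$ | | $ac,\ bd$ | $ad$ linked or null |
| **B3** | $cu,\ cv,\ ca$ | $ua,\ va$ | $uv$ | |
| **B4** | $cu,\ cv,\ ca,\ cb$ | $ua,\ vb$ | $uv,\ ub,\ av,\ ab$ | |

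**Definition 4.2.** A system is *clean* if none of its minors has one of the patterns B1–B4. It is *conformal* if every connected set without unseen pairs is a face.

Given a total order of the rows, direct each linked pair from the earlier row to the later one. Every row counts as one of its own ancestors.

**Definition 4.3.** The order is *generating* if:

- **O1.** every row forms a face together with its parents;
- **O2.** the two rows of a null pair have no common ancestor.

**Theorem 4.1.** *Consider a system whose rows have finitely many categories, at least two each. The following are equivalent.*

a. *Every strictly positive family has a realization.*

b. *Every family has a realization.*

c. *The system is conformal and clean.*

d. *The system has a generating order.*

Two classical conditions appear as extreme cases. Without null pairs, a realization is simply a joint distribution, and (c) says that the faces are the cliques of a chordal graph. This is Vorob'ev's theorem [28], with acyclicity expressed as in Beeri et al. [3]. Without unseen pairs, (c) excludes chordless paths and cycles on four vertices. This is the condition of Pearl and Wermuth [21] for a graph of marginal associations to admit a DAG. The patterns B3 and B4 occur in neither case, because they need both null and unseen pairs.

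The combinatorial core of the proof is the next lemma. Call a row $t$ *terminal* if any two rows linked to $t$ form a seen pair, and there is no path $t-u-w$ with $tw$ null. These rows play the part of the sinks in the algorithm of Dor and Tarsi [10].

**Lemma 2.** *Every nonempty clean system has a terminal row.*

### 4.2. Consequences for stratified chain graphs

**Theorem 4.2.** *For an SCG $\mathcal G$, the following are equivalent.*

i. *$\mathcal H(\mathcal G)$ is the set of strictly positive distributions that solve some system of polynomial equations.*

ii. *$\mathcal H(\mathcal G)=\mathcal M^*(\mathcal G)$.*

iii. *Every $\mathcal S_T$ is conformal and clean.*

iv. *Every $\mathcal S_T$ has a generating order.*

*If these conditions fail, $\mathcal M^*(\mathcal G)\setminus\mathcal H(\mathcal G)$ is a nonempty open subset of $\mathcal M^*(\mathcal G)$. Moreover, $\mathcal H(\mathcal G)=\mathcal M(\mathcal G)$ if and only if they hold and $n_A^*=n_A$ for all $A$. All these conditions can be decided in time polynomial in $|\mathcal I|$.*

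The marginal parameters of [20] are not variation independent in general. A generating order supplies parameters that are.

**Corollary 4.1.** *If every $\mathcal S_T$ has a generating order, the conditional distributions of each row given its parent rows form a smooth parameterization of $\mathcal M^*(\mathcal G)$. They range freely over a product of open simplices.*

A parent row may belong to a context other than the one observed. For this reason, a generating order need not remove the hidden variables.

**Example 4.1.** In Example 3.1, delete the arrow $2\to4$ and remove the label from $1\to4$. The rows of $4$ become $4_0=\{00,01\}$ and $4_1=\{10,11\}$. Those of $3$ remain $3_0=\{00,01,10\}$ and $3_1=\{11\}$. The system is the path
$$4_0-3_0-4_1-3_1,$$
with no null pairs, and this order is generating. Also $n_A^*=n_A$ for all $A$. Hence $\mathcal H(\mathcal G)=\mathcal M(\mathcal G)$, and the model is defined by
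$$P(X_3,X_4\mid00)=P(X_3,X_4\mid01),\quad P(X_3\mid00)=P(X_3\mid10),\quad P(X_4\mid10)=P(X_4\mid11).$$

This is not the set of positive distributions of any labeled DAG [22] on the four observed variables. Such a DAG has a childless vertex $t$. The only restrictions on the distribution of $X_t$ given the other variables are equalities between contexts. So its model is preserved when we square all the probabilities $P(X_t=1\mid X_{V\setminus t})$ and keep the distribution of $X_{V\setminus t}$.

Our model implies $X_1\perp\!\!\!\perp X_3\mid X_2=0$ and $X_2\perp\!\!\!\perp X_4\mid X_1=1$. One of these statements concerns $X_t$ and a partner $X_s$, with a third variable $X_z$ summed out. In that context, the distribution of $(X_t,X_s,X_z)$ is otherwise arbitrary. Indeed, in the first case we can copy the tables at $00,10$ to $01,11$, and in the second we can copy the table at $10$ to $00,01$.

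Take $(X_s,X_z)$ uniform. Let the probability of $X_t=1$ be $1/2$ when $X_s=0$, and $1/4$ or $3/4$, according to $X_z$, when $X_s=1$. The independence holds. After squaring, $P(X_t=1\mid X_s)$ takes the values $1/4$ and $5/16$, so the independence fails.

**Example 4.2.** Conformality can fail in a clean system. Take two binary covariates $1\leftrightarrow2$ and four binary responses $\gamma_c$, one for each context $c$, with all bidirected arcs and all arrows. The arrow $1\to\gamma_c$ is absent when $X_2\ne c_2$, and $2\to\gamma_c$ is absent when $X_1\ne c_1$.

The rows of $\gamma_c$ are $\{c\}$ and its complement $r_c$. There are no null pairs and the graph of links is chordal, so the system is clean. Any three of the $r_c$ form a face, but all four do not. Every realization satisfies
$$\sum_c\Pr(Y_{r_c}=1)-\sum_{\{c,c'\}}\Pr(Y_{r_c}=Y_{r_{c'}}=1)\le1 .$$
The family that puts a single $1$ uniformly at random in each triple gives $4/3$.

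## 5. Application

*A stratum that creates a Bell inequality.* The graph in Figure 1(b) of [20] has components $\{1,2\}$ and $\{3,4,5\}$, with arrows $1\to3$, $1\to4$ and $2\to4$. Its bidirected arcs are $1\leftrightarrow2$, $3\leftrightarrow5$, $4\leftrightarrow5$ and $3\leftrightarrow4$, the last with a label $\mathcal K_1$ on $X_1$.

Without the label, we obtain a generating order by listing the row of $5$, then the rows of $3$, then those of $4$. With the label, fix $i_1\in\mathcal K_1$. Let $c$ be the row of $5$, let $a$ be the row of $3$ at $i_1$, and let $u,v$ be two rows of $4$ at $i_1$. They form the pattern B3. For binary variables, every distribution in $\mathcal H(\mathcal G)$ satisfies
$$\sum_{j,k\in\{0,1\}}P\big(X_4+X_5\not\equiv jk \ (\mathrm{mod}\ 2)\mid X_1=i_1,X_2=j,X_3=k\big)\ge1. \tag{2}$$

To see this, note that the terms with $k=0$ sum to at least $\Pr(Y_u\ne Y_v\mid Y_a=0)$. Those with $k=1$ sum to at least $\Pr(Y_u=Y_v\mid Y_a=1)$. Finally, $Y_a$ is independent of $(Y_u,Y_v)$.

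Formula (2) is the inequality of Clauser et al. [7], with a response in the role of a setting. The SCRGM allows its left side to be arbitrarily close to zero: take $X_3,X_5$ to be independent fair bits and $X_4$ a noisy copy of $X_5+X_2X_3$ modulo 2.

*The innovation survey.* Consider the model selected in [20, Section 5], as specified by its list of independencies. Only the component $\{2,3,4\}$ needs attention, since the others are saturated or have one vertex. Its only restriction is a label on $5\to3$. Listing the rows of $3$, then those of $2$, then those of $4$ gives a generating order, and $n_A^*=n_A$ for all $A$. Every distribution of that model therefore has a hidden variable explanation.

## 6. Conclusions

For a stratified chain graph, reading the bidirected arcs as hidden causes is an assumption with testable consequences. It adds the linear constraints (1), and it adds inequality constraints exactly when some component is not conformal or has one of four minors.

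Three problems remain open. When the criterion fails, we do not list all the inequalities. Our algorithm is polynomial in the size of the table, which may be much larger than the graph. Finally, we have not treated labels that refer to responses in the same component.

## Appendices

### A.1. Further results

The first lemma uses the cardinality argument of Rosset et al. [24].

**Lemma 3.** *For fixed numbers of categories, the families that have a realization form a compact set.*

**Proof.** Merge the sources that are used by exactly the same rows, leaving at most $2^{|R|}$ sources. Let $N$ be the number of entries of a family. The family is a convex combination of the arrays obtained by fixing the value of one source. By Carathéodory's theorem, we can replace the distribution of this source by one with at most $N+1$ atoms without changing the family.

Do this for each source in turn. Deleting values cannot make a row use a new source. Finitely many choices of the functions $Y_r$ remain, and each gives a continuous image of a product of closed simplices. □

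Call a system *good* if every family of binary variables on it has a realization. The next lemma forces variables to be copies of each other, a device also used by Fritz [15] and Evans [13].

**Lemma 4.** *Every minor of a good system is good.*

**Proof.** Take a binary family on the minor. For a face $F$ of the original system, draw the variables of the blocks that meet $F$. Give each row of $F$ the value of its block, or $0$ if it lies in no block. These distributions agree on intersections. If all pairs between $A$ and $B$ are null, then $A$ and $B$ meet different blocks, and all pairs between those blocks are null. So we have a family, and it has a realization.

Linked rows in a block are almost surely equal. Hence all rows of a block carry the same function, which we assign to the block. Two blocks that form a null pair contain a null pair of rows, so their functions use no common source. Each face of the minor has the required distribution, because some original face meets all its blocks. □

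The next proof uses the measure of Shearer [26].

**Lemma 5.** *Every good system is conformal.*

**Proof.** Suppose that $K$ is connected, has no unseen pair, and is not a face. By Lemma 4 we may assume $R=K$, so every face is a proper subset of $K$.

Call a set *stable* if it contains no linked pair. Let $N(v)$ be the set of rows linked to $v$, and let $N[J]$ consist of $J$ and the rows linked to it. Put
$$q_S(\lambda)=\sum_{J\subseteq S\text{ stable}}(-\lambda)^{|J|}.$$
Then, for $v\notin S$,
$$q_{S\cup v}=q_S-\lambda\,q_{S\setminus N(v)},\qquad q_K'=-\sum_{v\in K}q_{K\setminus N[v]}.$$

Let $\lambda_0$ be the least positive root of any $q_S$; it exists because $q_{\{v\}}=1-\lambda$. All the $q_S(\lambda_0)$ are nonnegative. Let $S$ be minimal with $q_S(\lambda_0)=0$. If $S\ne K$, choose $v\notin S$ linked to $S$. Then $S\setminus N(v)$ is a proper subset of $S$, so $q_{S\cup v}(\lambda_0)<0$, a contradiction.

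Thus only $q_K$ vanishes at $\lambda_0$, and $q_K'(\lambda_0)<0$. Fix $\lambda$ slightly larger than $\lambda_0$, so that $q_K(\lambda)<0$ and $q_S(\lambda)>0$ for all $S\ne K$.

Define a signed measure $\mu_S$ on $\{0,1\}^S$ by its moments. The integral of $\prod_{r\in J}y_r$ is $\lambda^{|J|}$ if $J$ is stable, and $0$ otherwise. By inclusion–exclusion, the point with ones exactly on $J$ has mass $\lambda^{|J|}q_{S\setminus N[J]}(\lambda)$ if $J$ is stable, and $0$ otherwise. So $\mu_S$ is a probability distribution for $S\neq K$. The moments are consistent and factorize over sets with no link between them. Hence the $\mu_F$, for faces $F$, form a family.

In a realization, two linked rows are never both $1$. The rows of a stable set form null pairs, so they are mutually independent. Therefore $Y_K$ has the moments of $\mu_K$, and the probability that all its entries are zero is $q_K(\lambda)<0$. This is impossible. □

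The remaining lemmas concern a **clean** system. Its minors are clean as well.

**Lemma 6.** *There is no path $v_0,\dots,v_k$ with $k\ge3$ such that $v_0v_k$ is seen and all other non-consecutive pairs are unseen.*

**Proof.** The blocks $\{v_0\}$, $\{v_1\}$, $\{v_2,\dots,v_{k-1}\}$ and $\{v_k\}$ would form B2. □

**Lemma 7.** *Let $c$ be linked to $u,v,a,b$, where $u\neq v$ and the pairs $ua$ and $vb$ are null. Then $uv$ is seen.*

**Proof.** Suppose that $uv$ is unseen, so that $a\ne v$ and $b\ne u$. If $va$ or $ub$ is null, we have B3. So neither is null, and $a\ne b$.

The block $m=\{c,u\}$ is linked to $v$ and $b$, and forms a null pair with $a$. If $av$ is linked, the path $a-v-m-b$ is B1. So $av$ is unseen, and by symmetry $ub$ is unseen.

If $ab$ is linked, the path $a-b-m-v$ is B1. If $ab$ is null, then $c,a,v,b$ form B3. If $ab$ is unseen, the five rows form B4. □

Write $u\Rightarrow c$ if $u$ is linked to $c$ and some block contains both $c$ and a row that forms a null pair with $u$. Such a block does not contain $u$.

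**Lemma 8.**

i. *If $u\Rightarrow c$, there is a path $c=c_0,c_1,\dots,c_k$, with $k\geq1$ and all non-consecutive pairs unseen, such that $u$ is linked to $c_0,\dots,c_{k-1}$ and $uc_k$ is null. We call it a* fan *of $u$ from $c$.*

ii. *If $u\Rightarrow c$ and $v\Rightarrow c$, with $u\ne v$, then $uv$ is seen.*

iii. *We never have both $u\Rightarrow v$ and $v\Rightarrow u$.*

**Proof.** *Point i.* Within the block, take a shortest path from $c$ to a row that forms a null pair with $u$. Its non-consecutive pairs are neither linked nor null, and $uc_j$ is not null for $j<k$. Suppose that some $uc_j$ is unseen. Take the nearest indices $h<j<h'$ for which $uc_h$ and $uc_{h'}$ are seen. The path $u,c_h,\dots,c_{h'}$ contradicts Lemma 6.

*Point ii.* Suppose that $uv$ is unseen. Choose $c$, a fan $c,c_1,\dots,c_k$ of $u$, and a fan $c,e_1,\dots,e_l$ of $v$, with $k+l$ minimal. The sets $A=\{c_1,\dots,c_k\}$ and $B=\{e_1,\dots,e_l\}$ are blocks linked to $c$, and the pairs $uA$ and $vB$ are null. Every row of $A$ forms a seen pair with $u$, so $v\notin A$. Likewise $u\notin B$.

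If $A\cap B=\varnothing$, the minor on $c,u,v,A,B$ contradicts Lemma 7. If $c_k\in B$, the minor on $c,u,v,B$ is B3, and the case $e_l\in A$ is symmetric. Otherwise $c_i=e_j$ for some $1\le i<k$ and $1\le j<l$. Both $u$ and $v$ then have shorter fans from this row, against minimality.

*Point iii.* Suppose that $v,c_1,\dots,c_k$ is a fan of $u$ and that $u,e_1,\dots,e_l$ is a fan of $v$. Define $A$ and $B$ as above. If they are disjoint, the path $B-u-v-A$ is B1.

So suppose that $c_i=e_j$. This row forms a seen pair with $u$, which forces $j=1$. By symmetry $i=1$. Hence $m=c_1=e_1$ is the only common row. It is linked to both $u$ and $v$, so $k,l\ge2$. The disjoint blocks $A'=A\setminus m$ and $B'=B\setminus m$ are linked to $m$. The pairs $uA'$ and $B'v$ are null, while $uB'$ is unseen. The minor on $m,u,v,A',B'$ contradicts Lemma 7. □

### A.2. Proofs

**Proof of Lemma 1.** Let $P\in\mathcal H(\mathcal G)$. By H1, the $Y_r$ are well defined. By H2, null pairs use no common source. The distributions of the $Y_F$ therefore form a family, and the $Y_r$ realize it. Applying H2 to different components gives
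$$P(i)=\Pr\{f_\gamma(i,U)=i_\gamma\text{ for all }\gamma\}=\prod_T\Pr\{Y_{r_T(i)}=i_T\}.$$
Each factor is a distribution of $i_T$ that depends only on $i_{\mathrm{pre}(T)}$. Hence it equals $P(i_T\mid i_{\mathrm{pre}(T)})$.

Conversely, realize the families of the components with disjoint sets of sources, and put $f_\gamma(x,U)=Y_{r_\gamma(x)}$. Then H1 and H2 hold, and the same formula shows that the equations generate $P$.

Finally, let $P\in\mathcal M^*(\mathcal G)$. Property M1 holds because absent bidirected arcs give null pairs. Property M2 holds because its hypothesis implies $r_A(x)=r_A(y)$. □

**Proof of Theorem 3.1.** For a distribution $p$ of categorical variables, define arrays $\kappa_B$ recursively by
$$p_A(i_A)=\sum_{\pi}\prod_{B\in\pi}\kappa_B(i_B), \tag{3}$$
where $\pi$ runs over the partitions of $A$. These are the joint cumulants of the category indicators. A one-variable array is a marginal distribution, and for $|B|\ge2$ the array $\kappa_B$ sums to zero over each index. Conversely, any arrays with these sums define consistent signed measures of mass one. Two groups of variables are independent exactly when $\kappa_B=0$ for every subset $B$ of their union that meets both.

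Apply this to each $P(X_T\mid x)$. We obtain a diffeomorphism from the positive distributions onto an open subset $O$ of an affine space, and its inverse is polynomial.

*Point i.* In these coordinates, $\mathcal M^*(\mathcal G)$ is the intersection of $O$ with the affine subspace $L$ given by (1), with $\kappa$ in place of $\eta$. For each $A$ there are $n_A^*$ free arrays, each of dimension $\prod_{\gamma\in A}(d_\gamma-1)$.

Similarly, M1 sets $\kappa_A(\cdot\mid x)$ to zero when $A$ is not connected at $x$, and M2 equates these arrays along its steps. So $\mathcal M(\mathcal G)$ is an affine section of $O$ with $n_A$ free arrays for each $A$. The constraints for different $A$ are separate, and those of $L$ imply those of $\mathcal M(\mathcal G)$. Both sections contain the uniform distribution, and the claim follows.

*Point ii.* Closedness follows from Lemmas 1 and 3.

Now take a family close to a positive family of product distributions. Its arrays $\kappa_r$ are bounded away from zero, and its other cumulants are small. Expand the latter in fixed bases:
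$$\kappa_B=\sum_{j:\,B_j=B}\theta_j\bigotimes_{r\in B}g_{j,r}.$$
Here each $B_j$ is a connected face with at least two rows, each vector $g_{j,r}$ sums to zero, and each $\theta_j$ is small. Write $\theta_j=\prod_{r\in B_j}\theta_{j,r}$, with factors of equal modulus.

For each $j$, choose a spanning tree of $B_j$ and put a new independent fair sign on each edge. Let $S_{j,r}$ be the product of the signs at $r$. For $D\subseteq B_j$, the mean of $\prod_{r\in D}S_{j,r}$ is $1$ if $D=\varnothing$ or $D=B_j$. Otherwise it is $0$, since some edge of the tree has exactly one end in $D$.

Given the signs, draw each $Y_r$, using a private source, from
$$\kappa_r+\sum_{j:\,r\in B_j}\theta_{j,r}S_{j,r}\,g_{j,r}.$$
This is a probability vector when the $\theta_j$ are small. Multiply these expressions over a face $F$ and take the mean. The surviving terms correspond to collections of indices $j$ whose sets $B_j$ are disjoint subsets of $F$, and their sum is (3). Only linked rows share a source, so this is a realization.

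*Point iii.* A polynomial in the cell probabilities is a polynomial on $L$. If it vanishes on $\mathcal H(\mathcal G)$, it vanishes on a nonempty open subset of $L$, by point ii. Hence it vanishes on $L$. □

**Proof of Lemma 2.** Let $\sigma(v)$ be the nonempty set of maximal blocks that contain $v$. For linked rows $u$ and $c$,
$$u\Rightarrow c\quad\text{if and only if}\quad\sigma(c)\not\subseteq\sigma(u). \tag{4}$$
Indeed, a block that witnesses $u\Rightarrow c$ extends to a maximal block, which cannot contain $u$. Conversely, a maximal block that contains $c$ but not $u$ must contain a row that forms a null pair with $u$. By Lemma 8(iii), the sets $\sigma$ of two linked rows are comparable.

Choose $v$ with $\sigma(v)$ maximal under inclusion. Let $C$ be the connected component of $v$ among the rows $t$ with $\sigma(t)=\sigma(v)$. It is a block, since it lies in every member of $\sigma(v)$. Let $D$ be the set of rows outside $C$ that are linked to some row of $C$. By comparability, $\sigma(u)\subsetneq\sigma(v)$ for all $u\in D$.

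Fix $u\in D$. Any member of $\sigma(u)$ contains $C\cup\{u\}$, so no pair between $u$ and $C$ is null. Some member of $\sigma(v)$ omits $u$. It therefore contains $C$ together with a row that forms a null pair with $u$. Thus $u\Rightarrow C$ in the minor whose blocks are $C$ and the remaining singletons. Lemma 8(ii), applied in this minor, shows that all pairs within $D$ are seen.

Let $\Gamma$ be the graph of seen pairs on $C\cup D$. The set $D$ is a clique of $\Gamma$ and contains all its null edges. A chordless cycle of length at least four has at most two vertices in $D$, and so at most one null edge. Lemma 6 excludes such a cycle. Hence $\Gamma$ is chordal.

By Dirac's theorem [9], a chordal graph is complete or has two non-adjacent vertices whose neighborhoods are cliques. In both cases, some $t\in C$ has a clique as its neighborhood in $\Gamma$. All rows linked to $t$ lie in $C\cup D$, so any two of them form a seen pair.

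Finally, a path $t-u-w$ with $tw$ null would give $t\Rightarrow u$, through the block $\{u,w\}$. This contradicts (4), because $\sigma(u)\subseteq\sigma(t)$. So $t$ is terminal. □

**Proof of Theorem 4.1.** *(a) implies (b).* Given a family, replace each variable independently, with probability $\varepsilon$, by a uniform one. This gives a strictly positive family. Let $\varepsilon\to0$ and apply Lemma 3.

*(b) implies (c).* Using two categories of each row shows that the system is good. By Lemmas 4 and 5, all its minors are good and conformal. It remains to give, for each conformal system with one of the four patterns, a binary family without a realization. We denote the variable of a row by the name of the row. Sums are taken modulo 2, except in the last case.

*Pattern B1, with $ad$ null.* The four rows form a face. Let $a,b,d$ be independent fair bits, and let $c=b+ad$; this is the distribution of Popescu and Rohrlich [23]. It defines a family, since $a$ is independent of $(c,d)$ and $d$ is independent of $(a,b)$.

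In a realization, the sources of $a$ are not used by $c$ or $d$. Those of $d$ are not used by $a$ or $b$. Fix all other sources. For $j,k\in\{0,1\}$, choose values of the sources of $a$ that give $a=j$, and values of the sources of $d$ that give $d=k$. Then $b_j+c_k=jk$, where $b_j$ does not depend on $k$ and $c_k$ does not depend on $j$. Adding the four equations gives $0=1$.

*Pattern B1, with $ad$ not null.* The sets $\{a,b,c\}$ and $\{b,c,d\}$ are faces. Let $b,c$ be independent fair bits, put $a=d=b+c$, and take the margins on the faces. The null pairs $ac$ and $bd$ are independent, as required. In a realization, $a=b+c=d$ identically. The row $a$ uses some source, and $c$ does not use it. So both $b$ and $d$ use it, a contradiction.

*Pattern B2.* The maximal faces are $ab$, $bc$, $cd$ and $ad$. Take equal fair bits on the first three and independent fair bits on the last. No joint distribution has these margins.

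*Pattern B3.* The maximal faces are $\{c,u,a\}$ and $\{c,v,a\}$. Let $u,a$ be independent fair bits, put $c=u$ and $v=c+a$, and take the margins on the faces. In a realization, $a=u+v$ identically. So a source used by $a$ is used by $u$ or by $v$, a contradiction.

*Pattern B4.* The maximal faces are $\{c,u,a\}$ and $\{c,v,b\}$. On the first, let $u,a$ be independent with mean $2^{-1/2}$, and put $c=ua$. On the second, let $v,b$ be independent with the same mean, and put $c=1-vb$. In both cases $c$ is a fair bit, so this is a family. In a realization, as integers,
$$ua+vb=1. \tag{5}$$

The following argument is in the spirit of Ashenhurst's theory of disjoint decompositions [2]. Sort the sources into a $2\times2$ array of groups. The first line holds the sources used by $u$, and the first column holds those used by $v$. Then $u$ and $a$ are functions of the first and second line, and $v$ and $b$ are functions of the first and second column.

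Choose a value $\alpha$ of the sources with $u=a=0$, and a value $\beta$ with $v=b=0$. Put
$$z=\begin{pmatrix}\alpha_{11}&\beta_{12}\\ \beta_{21}&\alpha_{22}\end{pmatrix}.$$
Replacing $\beta_{12}$ by $\alpha_{12}$ makes $u=0$, and so $v=1$ by (5). The first column has not changed, so $v(z)=1$. In the same way:

- replacing $\beta_{21}$ by $\alpha_{21}$ makes $a=0$, and shows $b(z)=1$;
- replacing $\alpha_{11}$ by $\beta_{11}$ makes $v=0$, and shows $a(z)=1$;
- replacing $\alpha_{22}$ by $\beta_{22}$ makes $b=0$, and shows $u(z)=1$.

Hence $ua+vb=2$ at $z$, against (5).

*(c) implies (d).* By Lemma 2, we can delete terminal rows one at a time until none remains. Order the rows in the reverse order of deletion. A row and its parents form a connected set without unseen pairs, so conformality gives O1.

Call a path a *trek* if the positions of its rows first decrease and then increase, where either part may be empty. Two rows with a common ancestor are joined by a trek. If O2 fails, choose a trek $v_0,\dots,v_k$ whose ends form a null pair, with $k$ minimal. Then $k\ge2$.

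Every subsequence of a trek that is a path is again a trek. By minimality, all other non-consecutive pairs are therefore neither null nor linked. Lemma 6 gives $k=2$. The latest of $v_0,v_1,v_2$ is then an end of the path. It was not terminal when it was deleted, a contradiction.

*(d) implies (a).* Take a strictly positive family. Following the order, draw each $Y_r$ from the conditional distribution given its parents, using a new finite source. This conditional distribution is supplied by the family, thanks to O1. A row uses only the sources of its ancestors, so by O2 null pairs use no common source.

We show that $Y_F$ has distribution $p_F$, by induction on the position of the last row of the face $F$. Pairs between different connected components of $F$ are null. These components are thus independent, both under $p_F$ and in the construction. So we may assume that $F$ is connected, with last row $v$.

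Every other row of $F$ is a parent of $v$. Otherwise $F$ contains a path $v-u-w$ with $vw$ null, and the earlier of $u,w$ is a common ancestor of $v$ and $w$, against O2. By induction, the face formed by the parents of $v$ has the required distribution. By construction, so does this face together with $v$. Hence so does its subset $F$. □

**Proof of Theorem 4.2.** The model $\mathcal M^*(\mathcal G)$ is defined by polynomial equations among the positive distributions. So (i) and (ii) are equivalent, by Theorem 3.1(iii).

Strictly positive families on the different components can be chosen independently of each other. By Lemma 1, (ii) therefore says that every $\mathcal S_T$ satisfies condition (a) of Theorem 4.1. This gives the equivalence with (iii) and (iv). The two assertions that follow come from Theorem 3.1(ii) and (i).

To test a component, delete terminal rows as long as possible. Reject if some rows remain; otherwise check O1 and O2 for the reverse order. If the system is conformal and clean, the previous proof shows that every sequence of choices is accepted. If the test accepts, it has found a generating order.

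There are at most $|V||\mathcal I|$ rows and at most $|\mathcal I|$ maximal faces, so the test takes polynomial time. The numbers $n_A$ and $n_A^*$ are found by computing connected components, for fewer than $2^{|V|}\le|\mathcal I|$ sets $A$. □

**Proof of Corollary 4.1.** The proof that (d) implies (a) recovers a positive family from its conditional distributions given the parents. Conversely, any positive conditional distributions define a joint distribution of the rows. By O2, its margins on the faces form a positive family. By O1, this family returns the conditional distributions we started from. Both maps are rational, with positive denominators. □
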